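# On the Sampling Rate of Sampling-controlled Stochastic Approximation in Queues

Claude

*Autonomous unpublished manuscript*

**Abstract**

The controls of a queueing system often have to be tuned from measurements. Sampling-controlled stochastic approximation does this with a fixed stepsize, taking $L(n)$ measurements before the $n$th iteration. Dupuis and Simha proved convergence whenever $L(n)/\log n\to\infty$, under a moment assumption which they expected gradient estimators for queues to satisfy. In this paper we determine the rate that their likelihood-ratio estimator actually requires. For light-tailed M/G/1 queues and Markovian networks, the necessary and sufficient condition is $L(n)/(\log n)^3\to\infty$. For the M/G/1 queue we prove a large deviation theorem of speed $m^{1/3}$ and find its rate explicitly. We also obtain a necessary and sufficient condition for general service distributions, in which the service time enters through its power $5/2$. As applications, we prove zero-one laws for the Robbins-Monro algorithm and for Gallager's routing algorithm.

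# 1 Introduction

Stochastic approximation lets an iterative algorithm work with estimates in place of exact function values. The classical method [20] suppresses estimation errors by decreasing the stepsize. Dupuis and Simha [8] studied an alternative, *sampling control*, in which the stepsize is fixed and the number $L(n)$ of samples per iteration grows. Their motivation came from queues, where the natural estimators are biased at finite sample sizes.

Their central question was how slowly $L(n)$ may grow. They showed that $L(n)/\log n\to\infty$ is enough if the samples have moment generating functions near the origin (their assumption A1). They stated the belief that gradient estimators for queues inherit this property from the length and size of a busy period. Their application to routing, which uses the likelihood-ratio estimator of Reiman and Weiss [19] (see also [11]), is conditional on this belief. It is also conditional on a stability property of Gallager's algorithm [10].

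Later work on sampling control has concentrated on efficiency under rapidly growing sample sizes [17]. Work on likelihood-ratio estimators has concentrated on consistency, variance and weak limits [6, 11, 13]. The results closest to ours concern the area swept out by a queue during a busy period. In the light-tailed case this area has a tail of the form $\exp(-c\sqrt z)$ [7, 14, 18], and time averages obey large deviation principles of sublinear speed [3, 4]. The heavy-tailed case is treated in [5].

These results already show that A1 fails for the single-server queue. They do not give the sampling rate, because the estimator multiplies the area by a score, which has no fixed sign and depends on the same random inputs.

Our main contribution is to determine this rate.

- For light-tailed M/G/1 queues and Markovian networks, the exact condition is $L(n)/(\log n)^3\to\infty$ (Theorem 1).
- For the M/G/1 queue, the probability of a given error after $m$ busy periods is $\exp(-(c+o(1))m^{1/3})$. We compute $c$ for errors of both signs (Theorem 2).
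- For a general service time $S$, the estimator needs the same sampling rate as the mean of $S^{5/2}|G|$, with $G$ Gaussian, subject to the floor $(\log n)^3$. The same variable determines exactly which moments the samples have (Theorem 3).
- Routing by Gallager's algorithm converges to the optimum with probability one under the log-cubed condition, and with probability zero otherwise (Theorem 5). No stability property is assumed.

Section 2 describes the estimator and the source of the exponents. Section 3 states and discusses the results, Section 4 gives the applications, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Sampling Control with Regenerative Estimates

Consider a queueing system fed by a Poisson stream of rate $\lambda$. A busy period starts with an arrival to the empty system and ends when the system is next empty. Let $T$ be its duration, $N$ the number of its customers and $W$ the sum of their delays. The steady-state mean delay is $D(\lambda)=E_\lambda W/E_\lambda N$. Put

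$$U=N-\lambda T,\qquad Y=\left(W,\ \frac{UW}{\lambda},\ \frac{UN}{\lambda},\ N\right).$$

Let $\bar Y^m$ be the average of $Y$ over $m$ independent busy periods. The estimator of $D'(\lambda)$ used in [8, equation (12)] is

$$\hat g_m=g(\bar Y^m),\qquad g(y)=\frac{y_2}{y_4}-\frac{y_1y_3}{y_4^2}. \tag{1}$$

The simplest use of (1) is to solve $D'(\lambda)=b$ on an interval $I$ by the recursion

$$\lambda^{(n+1)}=\pi_I\left(\lambda^{(n)}-a(\hat g_{L(n)}-b)\right). \tag{2}$$

Here $\pi_I$ is projection onto $I$, and each estimate uses new busy periods at the current arrival rate.

The following informal calculation explains our results. With light tails, a busy period of length $\ell$ has probability about $e^{-c\ell}$. It is produced partly by an excess of arrivals, so $U$ is of order $\ell$, while $W$ is of order $\ell^2$. One busy period with $\ell^3\approx m$ therefore spoils an average of $m$ of them. This recurs forever unless $L(n)^{1/3}$ is large compared with $\log n$.

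With heavy tails, a long busy period is instead produced by one long service. The arrivals behave normally, $U$ is of order $\sqrt\ell$, and $UW$ is of order $\ell^{5/2}$.

# 3 Convergence

## 3.1 Definitions

- The arrival rate ranges over $I=[\lambda_{\min},\lambda_{\max}]$, where $0<\lambda_{\min}<\lambda_{\max}$.

- A *schedule* is a nondecreasing sequence of positive integers $L(n)\to\infty$. It is *regular* if, for large $n$, $L(n)=\lceil c_n(\log n)^3\rceil$ with $c_n$ nondecreasing and $c_{2n}/c_n$ bounded.

- Let $e_n$ be the error in the estimate of $D'(\lambda)$ made from $L(n)$ busy periods. Unless stated otherwise, the estimator is (1). The schedule is *adequate* if
$$\sum_n\sup_{\lambda\in I}P_\lambda[|e_n|>\epsilon]<\infty\quad\text{for every }\epsilon>0.$$
It is *inadequate* if
$$\sum_n\inf_{\lambda\in I}P_\lambda[|e_n|>\epsilon]=\infty\quad\text{for some }\epsilon>0.$$

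These definitions apply however the arrival rates are chosen from past data. By the conditional Borel-Cantelli lemma, $e_n\to0$ has probability one under an adequate schedule and probability zero under an inadequate one.

The stability assumption A3 of [8] requires, for each $\delta>0$, an integer $n_0$ with the following property: every run with sufficiently small input errors is within $\delta$ of the solution from step $n_0$ to step $2n_0$. Under this assumption, vanishing errors imply convergence. An adequate schedule therefore gives almost sure convergence of every such algorithm.

## 3.2 Assumptions and Results

We consider two kinds of system and one tail condition.

**Assumptions:**

*Q*1. *Single server.* The system is a first-come first-served M/G/1 queue with service time $S>0$ and $\lambda_{\max}ES<1$. Delay means waiting time, and $\rho=\lambda ES$.

*Q*2. *Markovian network.* The system is a countable-state Markov process with one empty state, and it admits all arrivals. Transitions other than arrivals have bounded total rate, and each either preserves the number of customers or lowers it by one. Their rates, and the routing of arrivals, may depend on the state but not on $\lambda$. Delay means time in the system.

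*Q*3. *Light tails.* For each $\lambda\in I$ there is $\theta>0$ with $E_\lambda e^{\theta(N+T)}<\infty$.

Assumption Q3 is the condition under which A1 was expected to hold in [8]. Under Q1 it is equivalent to $S$ having an exponential moment. Stable Jackson networks satisfy Q2 and Q3 [9].

**THEOREM 1:** Assume Q3 and either Q1 or Q2. A schedule is adequate if $L(n)/(\log n)^3\to\infty$, and is inadequate otherwise.

**PROOF:** (See Appendix).

For the single server, fix $\lambda$ and define

$$\Lambda(\theta,\eta)=\log Ee^{\theta S}+\eta-\log\left(1+\eta+\theta/\lambda\right),$$

with $\Lambda=\infty$ when $1+\eta+\theta/\lambda\le0$. Put

$$\Omega(\eta)=\int_{-\infty}^{\infty}\max\{-\Lambda(\theta,\eta),0\}\,d\theta,\qquad \kappa_\pm=\sup_{\pm\eta>0}|\eta|\,\Omega(\eta).$$

**THEOREM 2:** Assume Q1 and Q3. Then

$$\lim_{z\to\infty}z^{-1/3}\log P_\lambda[\pm UW>z]=-3\kappa_\pm^{1/3}, \tag{3}$$

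and for every $\epsilon>0$,

$$\lim_{m\to\infty}m^{-1/3}\log P_\lambda\left[\pm(\hat g_m-D'(\lambda))>\epsilon\right]=-3\left(\frac{\lambda\kappa_\pm\epsilon}{1-\rho}\right)^{1/3}. \tag{4}$$

Both $\kappa_+$ and $\kappa_-$ are positive. The first is finite, and the second is finite if and only if $P[S>1/\lambda]>0$.

**PROOF:** (See Appendix).

**THEOREM 3:** Assume Q1. Let $Z=S^{5/2}|G|$, where $G$ is standard normal and independent of $S$.

(i) For $r\ge1$, $E_\lambda|Y|^r<\infty$ if and only if $ES^{5r/2}<\infty$.

(ii) Suppose $ES^{5/2}<\infty$. A regular schedule is adequate if

$$\frac{L(n)}{(\log n)^3}\to\infty\quad\text{and}\quad\sum_nL(n)\,P[Z>\epsilon L(n)]<\infty\ \text{ for every }\epsilon>0, \tag{5}$$

and is inadequate otherwise.

**PROOF:** (See Appendix).

The last result describes what can be gained by changing the estimator.

**THEOREM 4:**

(i) Assume the hypotheses on the system in Theorem 1 or Theorem 3(ii). Every schedule with $L(n)/\log n\to\infty$ becomes adequate if each component of each sample is clipped at $\pm(L(n)/\log n)^{1/3}$ before averaging.

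(ii) Assume Q1, $ES^2<\infty$, and $P[S>s]\ge e^{-Cs}$ for some $C$ and all large $s$. Fix $\lambda$. Let $\hat d_m$ be any estimator of $D'(\lambda)$ from $m$ busy periods which is consistent for all stable service laws having a bounded density with respect to that of $S$. Then
$$P_\lambda[\hat d_m>D'(\lambda)+1/2]=e^{-o(m)},$$
and some schedule with $L(n)/\log n\to\infty$ is not adequate for this estimator.

**PROOF:** (See Appendix).

### 3.3 Discussion

Theorem 2 describes the errors at the critical rate. If $\lambda$ is fixed and $L(n)\sim c(\log n)^3$, the Borel-Cantelli lemmas give

$$\limsup_{n\to\infty}(\pm e_n)=\frac{1-\rho}{27\,c\,\lambda\kappa_\pm}\qquad a.s.$$

For exponential service of rate $\mu$, integration gives

$$\Omega(\eta)=2B(\operatorname{artanh}v-v),\qquad B=\mu+\lambda(1+\eta),\qquad v=\sqrt{1-4\lambda\mu e^\eta/B^2},$$

when $B>2\sqrt{\lambda\mu e^\eta}$, and $\Omega(\eta)=0$ otherwise. The known area exponent [4, 14] is $2\sqrt{\Omega(0)}$. The gradient estimator depends on $\Omega$ away from the origin.

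Theorem 3(i) shows that the samples have a mean exactly when $ES^{5/2}<\infty$, and a variance exactly when $ES^5<\infty$. The derivative being estimated, $D'=ES^2/(2(1-\rho)^2)$, needs only two moments.

Condition (5) is easy to evaluate. Suppose $-\log P[S>s]$ is of order $s^\alpha$, with $0<\alpha\le1$. Then $-\log P[Z>z]$ is of order $z^{2\alpha/(5+\alpha)}$, and (5) becomes

$$L(n)/(\log n)^{(5+\alpha)/(2\alpha)}\to\infty .$$

For any service law, $L(n)=\lceil n^\beta\rceil$ satisfies (5) exactly when $ES^{5(1+\beta)/(2\beta)}<\infty$.

Theorem 4(ii) shows that the difficulty is not peculiar to (1). Even at the M/M/1 queue, no estimator that is consistent for general service laws obeys the exponential bound of [8, Theorem 2]. Part (i) recovers each near-logarithmic schedule by fitting the estimator to it.

Several of our tools are borrowed. Linearly varying exponential tilts come from the study of areas [7, 18]. The passage from one stretched-exponential sample to a sum goes back to Nagaev [16]. The last step of Theorem 3 is a complete convergence argument in the manner of [2, 15]. Theorem 4 applies standard clipping and Bahadur's change of measure [1]; a related impossibility result appears in [12]. The new part of the analysis is the joint behavior of the area and the score.

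# 4 Applications

We apply the results to the two algorithms considered in [8].

## 4.1 The Robbins-Monro Algorithm

Assume Q1 and $ES^{5/2}<\infty$. Suppose that $D'(\lambda^*)=b$ at an interior point of $I$. Since $D''$ is positive and continuous, the deterministic version of (2) is a contraction for small $a>0$. Hence $e_n\to0$ implies $\lambda^{(n)}\to\lambda^*$. Conversely, if $\lambda^{(n)}\to\lambda^*$, the projection is eventually inactive, and (2) forces $e_n\to0$.

Thus (2) converges to $\lambda^*$ with probability one under an adequate schedule, and with probability zero under an inadequate one. Theorems 1 and 3 say which case occurs.

### 4.2 A Gradient-based Routing Algorithm

A Poisson stream of rate $r$ is split among $K\ge2$ queues, each satisfying Q1 and Q3 with $I=[l,r]$. The flows satisfy $x_i\ge l$ and $\sum_ix_i=r$. The cost

$$J(x)=\sum_ix_iD_i(x_i)$$

is smooth and strictly convex. We suppose that its minimizer has $x_i^*>l$ for all $i$.

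The derivative $h_i=D_i+x_iD_i'$ is estimated by $\hat h_i=\bar Y_1/\bar Y_4+x_i\,g(\bar Y)$, using $L(n)$ new busy periods at queue $i$, independently across queues. Let $j$ minimize $\hat h_i$, and put $\gamma_i=\hat h_i-\hat h_j$. Gallager's iteration moves the amount

$$\Delta_i=\min\{x_i-l,\ a\gamma_i\}$$

from each queue $i$ to queue $j$. As in [10], a transfer that would violate a constraint is shortened; in [8] it is omitted. Let $B$ bound the norm of the Hessian of $J$, and fix $0<a\le1/(BK)$.

**THEOREM 5:** The iterates converge to $x^*$ with probability one if $L(n)/(\log n)^3\to\infty$, and with probability zero otherwise.

**PROOF:** Consider a step from $x$ to $x'$ with $\epsilon=\max_i|\hat h_i-h_i|\le1$. Since $|x'-x|^2\le K\sum_i\Delta_i^2\le Ka\sum_i\Delta_i\gamma_i$, Taylor's formula gives

$$J(x')-J(x)\le-\tfrac12\sum_i\Delta_i\gamma_i+2r\epsilon .$$

Put $V=J-J(x^*)$. Convexity gives

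$$V(x)\le\sum_i\gamma_i(x_i-x_i^*)+2r\epsilon\le\sum_i\gamma_i(x_i-l)+2r\epsilon .$$

The $\gamma_i$ and $x_i$ are bounded, so $\Delta_i\gamma_i$ is at least a constant times $(\gamma_i(x_i-l))^2$. Hence, for some $c>0$,

$$V(x')\le V(x)-c\left((V(x)-2r\epsilon)^+\right)^2+2r\epsilon .$$

If $L(n)/(\log n)^3\to\infty$, bound (10) of the Appendix shows that the errors tend to zero a.s. For any $\delta>0$, $V$ then eventually falls by a fixed amount whenever $V>\delta$, and never rises by more than $\delta$ in one step. Thus $\limsup V\le2\delta$, which proves convergence.

For the converse, convergence to $x^*$ forces every $\gamma_i\to0$. Since $h_1(x^*)=h_2(x^*)$, the difference between the errors at queues 1 and 2 must tend to zero.

Suppose that $L(n)/(\log n)^3$ does not tend to infinity. Lemma 2 and (11) of the Appendix give $\epsilon'>0$ such that $\hat h_1-h_1\ge\epsilon'$ has conditional probabilities with a divergent sum. Independently, $\hat h_2-h_2\le\epsilon'/2$ has conditional probability at least $1/2$ for large $n$. The two events therefore occur together infinitely often, a.s. $\square$

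## 5 Conclusions

We have determined how fast the sample size must grow when sampling control is used with the regenerative likelihood-ratio estimator. With light tails the rate is the cube of the one obtained in [8] under assumption A1. With heavy tails it is governed by the power $5/2$ of the service time. The light-tailed threshold holds for networks, but we have found the large deviation constant only for a single server. Finding it for networks, where boundary behavior enters, is left open.

## Appendix:

The letters $c,C$ denote positive constants which may change from line to line. They are uniform in $\lambda\in I$, except in the proofs of Theorems 2 and 4(ii), where $\lambda$ is fixed.

Start a busy period at time zero. Let $A_1,A_2,\ldots$ be the subsequent interarrival times, let $\tau_k=A_1+\cdots+A_k$, and let $\Pi(t)$ count the arrivals in $(0,t]$. Then

$$N=1+\Pi(T),\qquad U=1+\Pi(T)-\lambda T.$$

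Under Q2 we generate the other transitions by thinning an independent Poisson process, the *service clock*.

Under Q1, let $S_i$ be the service times, and put

$$\xi_i=S_i-A_i,\qquad \zeta_i=1-\lambda A_i,\qquad w_k=\xi_1+\cdots+\xi_k.$$

Then $N=\min\{k\ge1:w_k\le0\}$, $W=\sum_{k<N}w_k$ and $\sum_{i\le N}\zeta_i=U+\lambda w_N$. We use three standard facts about this queue. The idle time $-w_N$ is exponential and independent of $(N,T,W)$. A workload $v$ is cleared in mean time $v/(1-\rho)$. If $ES^2<\infty$, then $E_\lambda N^2$ is bounded on $I$.

The following *continuation estimate* holds for both kinds of system. Let $\mathcal B$ be an event determined by $A_1,\ldots,A_k$ and the service and routing variables. Suppose that $\tau_k<T$ on $\mathcal B$ and that $E[T-\tau_k\mid\mathcal B]\le v$. Then, with conditional probability at least $1/2$,

$$N\le k+1+4\lambda v,\qquad |U-1-(k-\lambda\tau_k)|\le2\sqrt{\lambda v}. \tag{6}$$

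Indeed, by optional stopping, both $N-k-1$ and $(U-1-k+\lambda\tau_k)^2$ have conditional mean $\lambda E[T-\tau_k\mid\mathcal B]$. Markov's inequality gives (6).

**LEMMA 1:** Suppose $Y$ is uniformly integrable over $\lambda\in I$. Then $g(E_\lambda Y)=D'(\lambda)$, and $\bar Y^m\to E_\lambda Y$ in probability, uniformly on $I$. Under Q3 the hypothesis holds, and $\sup_I E_\lambda e^{\theta(N+T)}<\infty$ for some $\theta>0$.

**PROOF:** The law of a busy period at rate $\lambda$ has density $(\lambda/\lambda_0)^{N-1}e^{-(\lambda-\lambda_0)T}$ with respect to its law at rate $\lambda_0$. Under Q3, this gives a uniform exponential moment near each $\lambda_0$, and hence on $I$ by compactness. Since $|Y|\le C(N+T)^3$, uniform integrability follows.

For $V=W$ or $V=N$, Fubini's theorem gives

$$E_{\lambda_2}V-E_{\lambda_1}V=\int_{\lambda_1}^{\lambda_2}E_\lambda[V(U-1)/\lambda]\,d\lambda.$$

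The integrand is continuous, by uniform integrability and continuity of the density. Now differentiate $E_\lambda W/E_\lambda N$. The terms arising from the $-1$ cancel, leaving $g(E_\lambda Y)$. The uniform weak law follows by truncation and Chebyshev's inequality. $\square$

Under the hypothesis of Lemma 1 the means are bounded and $E_\lambda N\ge1$. Thus $g$ is uniformly continuous on a neighborhood of the set of means.

For $R\ge1$, call a busy period *$z$-dominant* if

$$U\ge R,\qquad W\ge RN,\qquad UW\ge\max\{N^2,z\}.$$

Let $p_R(z)$ be the infimum over $\lambda\in I$ of the probability of this event. The next lemma shows that the two terms of (1) cannot cancel the effect of such a period.

**LEMMA 2:** Suppose $Y$ is uniformly integrable over $I$. There are $R$ and $c_0>0$ such that, for any $\epsilon,\delta\in(0,1]$ and all large $m$,

$$\inf_{\lambda\in I}P_\lambda\left[\hat g_m\ge D'+c_0\epsilon,\ \ \bar Y_1^m/\bar Y_4^m\ge D-\delta\right]\ge\tfrac12\,m\,p_R(\epsilon m).$$

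**PROOF:** Single out one busy period, with variables $N,W,U$. Let $y$ be the sum of the other samples divided by $m$. Direct calculation gives

$$\hat g_m-g(y)=\frac{\frac U\lambda(y_4W-y_1N)+y_2N-y_3W-g(y)\left(2y_4N+N^2/m\right)}{m\,(y_4+N/m)^2}.$$

Suppose that the period is $\epsilon m$-dominant and $|y-E_\lambda Y|\le1/2$. The term $y_4UW/\lambda$ in the numerator is at least $cUW$. The other terms total at most $C(1/R+1/m)UW$ in absolute value. Also $(y_4+N/m)^2\le C(1+UW/m)$. Hence, for large $R$ and $m$,

$$\hat g_m-g(y)\ge c\,\frac{UW/m}{1+UW/m}\ge2c_0\epsilon .$$

For large $R$ we also have $W/N\ge y_1/y_4$, so that $\bar Y_1^m/\bar Y_4^m\ge y_1/y_4$. Both inequalities in the lemma therefore hold if $|y-E_\lambda Y|\le\delta'$, for a suitable $\delta'>0$.

Let $\mathcal G$ be the event that $|y-E_\lambda Y|\le\delta'$ and none of the other periods has $UW\ge\epsilon m$. It is independent of the selected period. By uniform integrability, $P_\lambda[\mathcal G]\ge1/2$ for large $m$. The $m$ choices of the selected period give disjoint events, and the result follows. $\square$

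**LEMMA 3:** Fix $R$. Under Q1, or under Q2 and Q3, we have for large $z$

$$p_R(z)\ge\exp(-Cz^{1/3}). \tag{7}$$

Under Q1 we also have for large $z$

$$p_R(z)\ge cP[Z>Cz]-\exp(-cz^{1/3}). \tag{8}$$

**PROOF:** We define an event $\mathcal B$, called a *burst of length $k$*.

Under Q1, choose $s_0>0$ with $P[s_0\le S\le2s_0]>0$. Require $s_0\le S_i\le2s_0$ and $A_i\le\frac12\min\{s_0,1/\lambda_{\max}\}$ for $i\le k$. Then $is_0/2\le w_i\le2is_0$ for $i\le k$.

Under Q2, put $d=1/(2\lambda_{\max})$. Require $A_i\le d$ for $i\le k$, and require that the service clock has no point in $[0,2dk]$.

In both cases $P[\mathcal B]\ge e^{-Ck}$. On $\mathcal B$ we have $\tau_k<T$, $W\ge ck^2$ and $k-\lambda\tau_k\ge k/2$. Moreover $E[T-\tau_k\mid\mathcal B]\le Ck$. Under Q1 this follows from the workload formula. Under Q2 it follows from Jensen's inequality in the form $\exp(\theta E[T\mid\mathcal B])\le Ee^{\theta T}/P[\mathcal B]$.

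By (6), for large $k$ we have $U\ge k/4$ and $N\le Ck$ with conditional probability at least $1/2$. The period is then $ck^3$-dominant. This proves (7).

For (8) we first note that

$$P[k-\lambda\tau_k\ge u]\ge\tfrac12\exp(-18u^2/k),\qquad\sqrt k\le u\le k/6. \tag{9}$$

To see this, change the mean of the exponential variables $\lambda A_i$ from $1$ to $1-3u/k$. By Chebyshev's inequality the event then has probability at least $3/4$. The likelihood ratio has second moment $(1-9u^2/k^2)^{-k}$ under the original law, so Cauchy-Schwarz gives (9).

Now condition on $S_1=s$, and put

$$k=\lfloor\lambda s/2\rfloor,\qquad u=C_1\max\{\sqrt s,\ z/s^2\},$$

with $C_1$ large. If $z$ is large and $s\ge C_2z^{1/3}$, with $C_2$ large in terms of $C_1$, then (9) applies.

On the event in (9) we have $\tau_k\le s/2$, so $W\ge ks/2\ge cs^2$. The conditional mean of $T-\tau_k$ is at most $Cs$, with $C$ independent of $C_1$. By (6), with conditional probability at least $1/2$ we have $N\le Cs$ and $U\ge u/2$. The period is then $z$-dominant.

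Given $S_1=s$, this outcome has probability at least $c\exp(-Cz^2/s^5)$, and hence at least $cP[s^{5/2}|G|>Cz]$. Integrate over $s\ge C_2z^{1/3}$. Smaller values of $s$ contribute at most $\exp(-cz^{1/3})$ to $P[Z>Cz]$, which proves (8). $\square$

**LEMMA 4:** Suppose $EV=0$, $EV^2\le B$ and $P[V>z]\le Be^{-\kappa z^{1/3}}$ for $z>0$. For $0<\kappa'<\kappa$, the average of $m$ independent copies satisfies

$$P[\bar V^m>\epsilon]\le C\exp(-\kappa'(\epsilon m)^{1/3}),$$

where $C$ depends only on $B,\kappa,\kappa',\epsilon$.

**PROOF:** Put $V'=\min\{V,\epsilon m\}$ and $t=\kappa'(\epsilon m)^{-2/3}$. Then $tV'\le\kappa'(V^+)^{1/3}$. The inequality $e^y\le1+y+y^2e^{y^+}$ gives $Ee^{tV'}\le1+Ct^2$. The probability in question is therefore at most $mP[V>\epsilon m]+\exp(-t\epsilon m+Cmt^2)$, and $mt^2$ is bounded. $\square$

**PROOF OF THEOREM 1:** Lemma 1 and $|Y|\le C(N+T)^3$ give $P_\lambda[|Y|>z]\le Ce^{-cz^{1/3}}$. Apply Lemma 4 to each centered component and to its negative. For every $\delta>0$ we obtain constants such that

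$$\sup_{\lambda\in I}P_\lambda\left[|\bar Y^m-E_\lambda Y|>\delta\right]\le C\exp(-cm^{1/3}). \tag{10}$$

This is summable along $m=L(n)$ when $L(n)/(\log n)^3\to\infty$, so such schedules are adequate.

Otherwise there is $B$ with $L(n)\le B(\log n)^3$ for infinitely many $n$. Choose $\epsilon\le1$ with $C(\epsilon B)^{1/3}\le1/2$, where $C$ is the constant in (7). For each such $n$, monotonicity of $L$ gives $p_R(\epsilon L(j))\ge n^{-1/2}$ for all $j$ between a fixed index and $n$. Hence

$$\sum_np_R(\epsilon L(n))=\infty. \tag{11}$$

By Lemma 2 the schedule is inadequate. $\square$

**PROOF OF THEOREM 2:** Observe that $\Lambda(\theta,\eta)=\log E\exp(\theta\xi_1+\eta\zeta_1)$. This function is convex and finite near the origin, and $\partial_\theta\Lambda(0,0)<0$. Hence $\Omega>0$ near zero, and $\kappa_\pm>0$.

*Upper bound in (3).* Fix $\eta\ne0$ with $\Omega(\eta)>0$. Take a compact interval $[\theta_-,\theta_+]$ in the interior of $\{\theta:\Lambda(\theta,\eta)<0\}$, and let $\omega$ be the integral of $-\Lambda(\cdot,\eta)$ over it. For $k\ge1$ put

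$$\sigma=(\theta_+-\theta_-)/k,\qquad\theta_i=\theta_+-i\sigma .$$

Summation by parts gives

$$\sum_{i=1}^k\theta_i\xi_i=\sigma\sum_{i<k}w_i+\theta_-w_k. \tag{12}$$

Also $\sum_{i\le k}\Lambda(\theta_i,\eta)=-\omega/\sigma+O(1)$, uniformly in $k$.

The variable $\exp\sum_{i\le k}(\theta_i\xi_i+\eta\zeta_i-\Lambda(\theta_i,\eta))$ has mean one. Restrict it to the event $\{N=k,\ -w_N\le1\}$ and use the independence of the idle time. This gives

$$E\left[\exp\left(\sigma W+\omega/\sigma+\eta U\right);\ N=k\right]\le C,$$

with $C$ independent of $k$. When $\eta U>0$, the inequality of arithmetic and geometric means eliminates $\sigma$:

$$\sigma W+\omega/\sigma+\eta U\ge3(\omega\eta UW)^{1/3}.$$

Sum over $k\le z$, and use Q3 for $N>z$. With $\pm$ the sign of $\eta$, we obtain

$$P[\pm UW>z]\le Cz\exp\left(-3(|\eta|\omega z)^{1/3}\right)+Ce^{-cz}.$$

Letting $\omega\uparrow\Omega(\eta)$ and optimizing over $\eta$ proves the upper bound.

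*The constants.* Write $y=1+\eta+\theta/\lambda$, so that

$$\Lambda=(y-1-\log y)+\log Ee^{\theta(S-1/\lambda)}.$$

Suppose $S\le1/\lambda$ a.s. Since $\rho<1$, the last term is at most $-c$ for $\theta\ge1$. Taking $y$ near $1$ shows that $\Omega(\eta)$ stays bounded away from zero as $\eta\to-\infty$. Thus $\kappa_-=\infty$, and no lower bound is needed. When treating the minus sign we now assume $P[S>1/\lambda]>0$.

Define $\Lambda_H$ and $\Omega_H$ by replacing $Ee^{\theta S}$ with $E[e^{\theta S};S\le H]$. For a set $\mathcal E\subset[0,H]$ with $P[S\in\mathcal E]>0$, put $s=E[S\mid S\in\mathcal E]$. Jensen's inequality gives

$$\Lambda_H\ge\lambda sy-\log y+(1-\lambda s)\eta-C.$$

For the plus sign choose $\mathcal E$ with $\lambda s<1$, and for the minus sign choose it with $\lambda s>1$. It follows that, for all large $H$, the sets $\{\Lambda_H\le0,\ \pm\eta\ge0\}$ lie in one compact subset of $\{y>0\}$.

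On the relevant half-line, the functions $|\eta|\Omega_H(\eta)$ are therefore continuous, vanish outside a common compact set, and decrease to $|\eta|\Omega(\eta)$ as $H\to\infty$. Their maxima decrease to $\kappa_\pm$, which is consequently finite.

*Lower bound in (3).* Fix a large $H$. Let $\eta$ attain this maximum, and put $\omega=\Omega_H(\eta)>0$. Let $\theta_-<\theta_+$ be the two zeros of the smooth convex function $\Lambda_H(\cdot,\eta)$. The derivative of $\eta\,\Omega_H(\eta)$ vanishes at the maximizer, so

$$\int_{\theta_-}^{\theta_+}\partial_\eta\Lambda_H(\theta,\eta)\,d\theta=\omega/\eta .$$

Define $\sigma$ and $\theta_i$ as before. Consider a block of $k$ independent pairs $(S_i,A_i)$, and tilt the $i$th pair by the density

$$\exp\left(\theta_i\xi_i+\eta\zeta_i-\Lambda_H(\theta_i,\eta)\right)1_{\{S_i\le H\}}.$$

Under the tilted law, $(\xi_i,\zeta_i)$ has mean $\nabla\Lambda_H(\theta_i,\eta)$ and bounded variance. By Kolmogorov's inequality, with tilted probability at least $1/2$,

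$$\max_{i\le k}\left|w_i+\frac{\Lambda_H(\theta_i,\eta)}{\sigma}\right|\le C\sqrt k,\qquad\left|\sum_{i\le k}\zeta_i-\frac{\omega}{\eta\sigma}\right|\le C\sqrt k. \tag{13}$$

On this event $w_i\ge-C\sqrt k$ for all $i\le k$, $w_k=O(\sqrt k)$, and $\sum_{i<k}w_i=\omega/\sigma^2+O(k^{3/2})$. By (12), the logarithm of the likelihood ratio is $3\omega/\sigma+O(\sqrt k)$. Thus (13) has probability at least $\exp(-3\omega/\sigma-o(k))$ under the original law.

Precede this block by a burst of length $\lceil k^{2/3}\rceil$, as in Lemma 3. The burst has probability $e^{-o(k)}$ and raises the walk to a height of order $k^{2/3}$. For large $k$ the walk then stays positive throughout the block. At the end of the block, apply (6) with $v=O(k^{2/3})$. We conclude that, with probability at least $\exp(-3\omega/\sigma-o(k))$,

$$W\ge(1-o(1))\frac{\omega}{\sigma^2},\qquad U=(1+o(1))\frac{\omega}{\eta\sigma}.$$

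We can therefore ensure $\pm UW>z$ by a choice of $k$ with $1/\sigma\sim(|\eta|z/\omega^2)^{1/3}$. For this choice $3\omega/\sigma\sim3(|\eta|\omega z)^{1/3}$. Letting $H\to\infty$ completes the proof of (3).

*Proof of (4).* The components $Y_1,Y_3,Y_4$ are bounded by $C(N+T)^2$, so Lemma 4 applies to them with every $\kappa$. Fixed deviations of their averages thus have probability smaller than $e^{-Bm^{1/3}}$, for every $B$ and all large $m$.

For $Y_2=UW/\lambda$ and $u>0$ we have

$$\lim_{m\to\infty} m^{-1/3}\log P\left[\pm(\bar Y_2^m-EY_2)>u\right]=-3(\lambda\kappa_\pm u)^{1/3}.$$

The upper bound follows from (3) and Lemma 4. For the lower bound, require that one sample has $\pm Y_2>(u+\delta)m$, apply the weak law to the others, and let $\delta\downarrow0$.

Finally, $g$ is affine in $y_2$ with slope $1/y_4$, and $1/EN=1-\rho$. Fix $\delta>0$ and suppose that the other three averages are sufficiently close to their means. The event in (4) then lies between the events above with $u=\epsilon/(1-\rho)+\delta$ and $u=\epsilon/(1-\rho)-\delta$. Letting $\delta\downarrow0$ proves (4). $\square$

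For Theorem 3 we need an upper bound to match (8). Put $\bar F(z)=\sup_{\lambda\in I}P_\lambda[|Y|>z]$.

We use one elementary inequality twice. Suppose that $b_n/\log n$ is positive and nondecreasing for $n\ge3$, and put $\nu(s)=\min\{n\ge3:b_n\ge s\}$. Considering the cases $n\le\nu(s)$ and $n>\nu(s)$ separately gives

$$(\log n)\min\{s/b_n,1\}\le\log\nu(s),\qquad n\ge3. \tag{14}$$

**LEMMA 5:** Assume Q1 and $ES^2<\infty$. Suppose that $t_n/\log n$ is nondecreasing and unbounded, and that $P[S>\delta t_n]=O(n^{-1/3})$ for every $\delta>0$. For each $q\ge1$ there are $c,C$ such that, for large $n$ and $z^{1/3}\le t_n\le z^{2/5}$,

$$\bar F(z)\le CP[Z>cz]+2\exp(-c_1z^2/t_n^5)+Cn^{-q}\log z .$$

The constant $c_1>0$ depends only on $I$.

**PROOF:** Put $\gamma=(1-\lambda_{\max}ES)/4$ and $\delta=\gamma/(8q)$. Let $f(t)$ be the probability that $T>t$ while no service in the busy period exceeds $\delta t$. We first show that, for large $n$,

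$$f(t)\le n^{-q}\qquad\text{for all }t\ge t_n,\ \lambda\in I. \tag{15}$$

On the event defining $f(t)$, the service times of the arrivals in $(0,t]$, each truncated at $\delta t$, total more than $(1-\delta)t$. Chernoff's bound for a compound Poisson sum, together with $e^x-1\le xe^x$, gives

$$f(t)\le\exp\left(-\theta t\left(1-\delta-\lambda E\left[Se^{\theta\min\{S,\delta t\}}\right]\right)\right).$$

Take $\theta=q\log n/(\gamma t)$, and use (14) with $b_n=\delta t_n$. Then

$$\theta\min\{S,\delta t\}\le\tfrac18(\log n)\min\{S/b_n,1\}\le\tfrac18\log\nu(S).$$

The middle expression tends to zero as $n\to\infty$. Since $P[\nu(S)>n]=O(n^{-1/3})$, we have $E\nu(S)^{1/4}<\infty$, and Cauchy-Schwarz gives $E[S\nu(S)^{1/8}]<\infty$. By dominated convergence, the expectation in Chernoff's bound tends to $ES$, uniformly in $t\ge t_n$. Hence $f(t)\le e^{-\gamma\theta t}=n^{-q}$, which is (15).

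Next, let $\mathcal B$ be any event determined by the arrival process. The variable $S_i$ is independent of $\mathcal B\cap\{N\ge i\}$. A union bound over $i$, followed by Cauchy-Schwarz, gives

$$P[T>t,\ \mathcal B]\le f(t)+P[S>\delta t]\,E[N;\mathcal B]\le f(t)+CP[S>\delta t]\,P[\mathcal B]^{1/2}. \tag{16}$$

Put $M(t)=\sup_{s\le t}|\Pi(s)-\lambda s|$. Since $W\le NT$,

$$|Y|\le C(1+T+M(T))^2(1+M(T)).$$

For $z^{1/3}\le t\le2z^{2/5}$, let $\mathcal B_t=\{M(t)>c_2z/t^2\}$, where $c_2\le1$ is small and depends only on $I$. If $z$ is large, then $T\le t$ and $|Y|>z$ together imply $\mathcal B_t$. Since $c_2z/t^2\le t$, Bernstein's maximal inequality for the Poisson process gives

$$P[\mathcal B_t]\le2\exp(-c_1z^2/t^5).$$

Let $s_j=2^jt_n$, and let $j^*$ be the first index with $s_{j^*}\ge z^{2/5}$. Then

$$\{|Y|>z\}\subset\mathcal B_{s_0}\cup\bigcup_{j<j^*}\left(\{T>s_j\}\cap\mathcal B_{s_{j+1}}\right)\cup\{T>s_{j^*}\}.$$

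Apply (15) and (16), noting that $1/32\le z^2/s_{j^*}^5\le1$. This gives

$$\bar F(z)\le2e^{-c_1z^2/t_n^5}+(j^*+1)n^{-q}+C\,E\sum_{j\le j^*}1_{\{s_j<S/\delta\}}\,e^{-cz^2/s_j^5}.$$

The terms of the last sum decrease at least geometrically as $j$ decreases. The sum is therefore at most $C\exp(-c\delta^5z^2/S^5)$. Since $e^{-x^2}\le CP[|G|>x]$ for $x\ge0$, its expectation is at most $CP[Z>cz]$. Finally, $j^*=O(\log z)$. $\square$

**PROOF OF THEOREM 3:** If $ES^2<\infty$, apply Lemma 5 with $t_n=n$ and $n=\lceil z^{1/3}\rceil$. For every $q$ we obtain constants with

$$\bar F(z)\le CP[Z>cz]+Cz^{-q}.$$

Together with (8), this proves (i). It also shows that $Y$ is uniformly integrable over $I$ when $ES^{5/2}<\infty$. Thus Lemmas 1 and 2 apply in (ii).

*Necessity of (5).* If the first condition fails, (11) follows from (7) as in Theorem 1. Suppose instead that the first condition holds and the second fails. Then $\sum_nL(n)\exp(-cL(n)^{1/3})<\infty$ for every $c>0$. Hence (8) gives $\sum_nL(n)p_R(\epsilon L(n))=\infty$ for small $\epsilon$. In either case, Lemma 2 shows that the schedule is inadequate.

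*Sufficiency of (5).* Altering finitely many terms, we may assume regularity from $n=3$ onward. Regularity implies that $L(n)$ grows at most polynomially. Choose $q\ge1$ with $\sum_nL(n)n^{-q}\log n<\infty$. Given $\epsilon>0$, put

$$z=\epsilon L(n),\qquad t_n=\beta c_n^{2/5}\log n,$$

where $\beta>0$ is so small that $c_1\epsilon^2/\beta^5\ge q$. Then $c_1z^2/t_n^5\ge q\log n$. Since $c_n\to\infty$, we also have $z^{1/3}\le t_n\le z^{2/5}$ for large $n$.

To check the remaining hypothesis of Lemma 5, note that

$$P[S>\delta t_n]\,P\left[|G|>\sqrt{\log n}\right]\le P\left[Z>(\delta\beta)^{5/2}c_n(\log n)^3\right].$$

The right side is nonincreasing, and it is summable by (5). It is therefore $O(1/n)$. The Gaussian factor is at least $cn^{-2/3}$, so $P[S>\delta t_n]=O(n^{-1/3})$. Lemma 5 and (5) now give

$$\sum_nL(n)\bar F(\epsilon L(n))<\infty\qquad\text{for every }\epsilon>0. \tag{17}$$

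It remains to pass from single samples to averages. Fix $\epsilon>0$ and put $b_n=\epsilon c_n(\log n)^3/4$. Let $\nu$ be as in (14), and let $X\ge0$ have tail $\bar F$. Since $b_{2n}\le Cb_n$, we have $\sum_nb_n1_{\{b_n<x\}}\ge cx\nu(x)$ for large $x$. Thus (17) implies $E[X\nu(X)]<\infty$.

Let $V$ be a component of $Y$ or its negative, and let $V'$ be $V$ clipped at $\pm b_n$. By (17), the probabilities that clipping changes some sample at iteration $n$ are summable, uniformly in $\lambda$. Also $E_\lambda V'\to E_\lambda V$ uniformly.

Put $\theta=(\log n)/b_n$. The inequality $e^y\le1+y+|y|(e^{|y|}-1)$ gives

$$\log E_\lambda e^{\theta V'}\le\theta E_\lambda V'+\theta E\left[X\left(e^{\theta\min\{X,b_n\}}-1\right)\right].$$

By (14), the last integrand is at most $X\nu(X)$. It tends to zero pointwise, so its expectation tends to zero. Hence, for large $n$, the average of $L(n)$ copies of $V'$ exceeds $E_\lambda V+\epsilon$ with probability at most

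$$\exp(-\theta L(n)\epsilon/2)\le n^{-2}.$$

Uniform continuity of $g$ near the means completes the proof. $\square$

**PROOF OF THEOREM 4:** (i) Put $v_n=L(n)/\log n$. By uniform integrability, the bias caused by clipping at $\pm v_n^{1/3}$ tends to zero uniformly on $I$. By Hoeffding's inequality, a clipped average differs from its mean by more than $\epsilon$ with probability at most $2n^{-\epsilon^2v_n^{1/3}/2}$. This is summable, and $g$ is uniformly continuous near the means.

(ii) Let $F$ be the service law, and define

$$F_x=(1-\delta)F+\delta F(\,\cdot\mid S>x),\qquad\delta=1/E[S^2\mid S>x]\le x^{-2}.$$

As $x\to\infty$, the mean of $F_x$ tends to $ES$ and its second moment tends to $ES^2+1$. For large $x$ the queue with service law $F_x$ is therefore stable. By the Pollaczek-Khinchine formula, its value of $D'$ exceeds the original value by more than $1/2$.

By convexity, the relative entropy of $F_x$ with respect to $F$ is at most $\delta\log(1/P[S>x])\le C/x$. By Wald's identity, the relative entropy for a whole busy period is also at most $C/x$.

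Let $\mathcal E_m=\{\hat d_m>D'(\lambda)+1/2\}$, with $D'$ computed under $F$. Consistency gives $P_{F_x}[\mathcal E_m]\to1$. The data processing inequality gives

$$P_{F_x}[\mathcal E_m]\,\log\frac1{P_F[\mathcal E_m]}\le\frac{Cm}{x}+\log2 .$$

Since $x$ is arbitrary, $P_F[\mathcal E_m]=e^{-o(m)}$.

Finally, for large $n$ let $L(n)$ be the largest $m\le n$ with $P_F[\mathcal E_m]\ge1/n$. This sequence is nondecreasing. For every $B$, the value $m=\lceil B\log n\rceil$ eventually qualifies, so $L(n)/\log n\to\infty$. But $\sum_nP_F[\mathcal E_{L(n)}]=\infty$, so the schedule is not adequate. $\square$
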